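\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem*{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathbf{W}}

\title{Memorization in Minimum Norm Convolutional Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fully connected linear layer memorizes because the interpolating matrix of least norm is a projection onto the span of the training examples. We ask what least norm selects in a deep linear \emph{convolutional} autoencoder, where the identity map needs just one weight per layer. For zero padded $3\times3$ filters on $s\times s$ images, the answer reverses with depth. Up to depth $(s-1)/4$, a single generic training image makes the minimum norm solution equal to the identity. At large depth $L$, the least squared weight norm needed to compute \emph{any} matrix of rank $k$ is $r_kL+O(1)$, where $r_k$ is given by a variational problem for one layer. We prove that $1/9\le r_1<r_2<\dots<r_{s^2}=1$ for all sufficiently large $s$ and every number of filters. As a consequence, every training set that does not span the whole image space is memorized by all minimum norm autoencoders, up to an error exponentially small in $L$, even with one filter per layer. With enough filters, depth polynomial in $s$ suffices. The effect is due to the image boundary and disappears under circular padding.
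\end{abstract}

\section{Introduction}

An overparameterized network can interpolate its training data in many ways, and its behavior on new inputs depends on which interpolant is selected. Autoencoders display two extreme choices. One is the identity map, which reconstructs every input. The other is \emph{memorization}, in which every input is sent into the span of the training examples. Radhakrishnan, Yang, Belkin and Uhler~\cite{RYBU} traced memorization in a fully connected linear layer to the minimum norm solution of linear regression. For linear convolutional autoencoders on $s\times s$ images, they proved that $s-1$ layers are necessary for memorization, and observed in experiments that deep networks with small initial weights do memorize. A transition from the identity to memorization with increasing depth was also observed in~\cite{IdentityCrisis}.

In this paper, we ask whether the minimum norm explanation survives weight sharing. That is, we study the solutions of
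\begin{equation}
\label{eq:main}
\min_{W_1,\dots,W_L}\ \sum\nolimits_{l=1}^L\|W_l\|_F^2\qquad\text{subject to}\qquad T_{W_L}\cdots T_{W_1}x^{(i)}=x^{(i)}\ \text{ for all } i,
\end{equation}
where $T_W$ is the zero padded convolutional layer with $3\times3$ filters $W$. This is the problem to which weight decay reduces as the penalty tends to zero. There is good reason to expect the answer to be no. A deep fully connected network pays $s^2$ per layer for the identity and $n$ per layer for a projection onto $n$ images. A convolutional network computes the identity with a single unit weight per layer, whereas a projection requires it to store every pixel of every training image. Nevertheless, we show the following:
\begin{enumerate}
\item Shallow minimum norm autoencoders learn the identity from one generic image (see Section~\ref{sec:shallow}).
\item As the depth grows, the cost per layer of computing a matrix converges to a number that depends only on its rank. We give a formula for this number and prove that, for large $s$, it is strictly increasing in the rank (see Section~\ref{sec:rank}).
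\item Hence, for large $s$, deep minimum norm autoencoders memorize any $n<s^2$ images, for any number of filters. For fixed $n$ and enough filters, $O(s^3\log s)$ layers suffice, and order $s^2$ layers can be necessary (see Section~\ref{sec:memorization}).
\end{enumerate}
Taken together, these results say that \textbf{a shallow minimum norm autoencoder needs one image to learn the identity, while a deep one needs $s^2$}. Memorization extends to all interpolants whose norm lies in a window that we determine exactly, and to positive weight decay (see Section~\ref{sec:robust}). Our results concern networks of small norm, however they are obtained. We do not prove that gradient descent finds them.

The least weight norm needed to compute a function is known as its representation cost. For linear convolutional networks it has been studied for full-size filters~\cite{Gunasekar} and for smaller filters~\cite{Dai,Jagadeesan}, in each case with circular padding and a scalar output. The large depth limit of the cost, and the strategy of passing through a long and cheap bottleneck, are due to Jacot~\cite{Jacot} for fully connected networks; see~\cite{Boix} for residual networks. The closest work is that of Wen and Jacot~\cite{WenJacot}, who study this limit for cyclic convolutions with full-size filters, where each frequency is paid for separately. Zero padded layers have no common eigenbasis, and small filters cannot select individual frequencies, so these analyses do not apply to~\eqref{eq:main}. It is known that zero padding lets a network address individual pixels~\cite{HwangKang,Flows}, and that it makes the linear convolutional tangent kernel depend on depth~\cite{Nichani}. To our knowledge, its effect on the representation cost of deep networks has not been determined before.

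\section{Absence of Memorization in Shallow Convolutional Autoencoders}
\label{sec:shallow}

\textbf{Setting.} Let $s\ge2$, $\Omega=\{1,\dots,s\}^2$, $d=s^2$ and $\Delta=\{-1,0,1\}^2$. An image with $a$ channels is a map $z:\Omega\to\R^a$, extended by zero to $\Z^2$. A filter bank $W=(W_\delta)_{\delta\in\Delta}$ with $W_\delta\in\R^{a'\times a}$ has layer, symbol and norm
\[
(T_Wz)(p)=\sum_{\delta\in\Delta}W_\delta\, z(p+\delta)\quad(p\in\Omega),\qquad
\widehat W(\xi)=\sum_{\delta\in\Delta}W_\delta e^{i\delta\cdot\xi},\qquad
\|W\|_F^2=\sum_{\delta\in\Delta}\|W_\delta\|_F^2 .
\]
A network $\W=(W_1,\dots,W_L)$ has width $C$ if no layer has more than $C$ input or output channels. Unless stated otherwise, its input and output have one channel, so that it computes a matrix $A=T_{W_L}\cdots T_{W_1}\in\R^{d\times d}$. We write $\cost(\W)=\sum_l\|W_l\|_F^2$, and $\|\cdot\|$ denotes the Euclidean or operator norm.

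The width $C\ge1$ is arbitrary throughout. Let $\X\subset\R^d$ be the span of the training images, $n\geq 1$ its dimension, and $P$ the orthogonal projection onto it. The network with a single unit weight at $\delta=0$ in each layer computes the identity at cost $L$. Hence~\eqref{eq:main} is feasible, and has a solution by compactness. We call the matrix computed by any solution a \emph{minimum norm autoencoder}.

\begin{definition}[Memorization error]
The memorization error of $A$ is $\mu(A)=\|(I-P)A\|=\max_{\|y\|=1}\dist(Ay,\X)$.
\end{definition}

If $A$ fixes the training images, then $n$ of its eigenvalues equal $1$ and the rest have modulus at most $\mu(A)$. A small error thus gives the spectrum by which memorization is recognized in~\cite{RYBU}. Moreover, $\mu(A)=0$ exactly when $A$ is a projection onto $\X$, not necessarily an orthogonal one.

\textbf{Circular padding.} If the padding were circular, $A$ would be diagonal in the Fourier basis. One training image with no vanishing Fourier coefficient would then force $A=I$ at every depth.

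\textbf{Zero padding.} With zero padding, the same conclusion holds for shallow networks of minimum norm.

\begin{theorem}
\label{thm:shallow}
Let $L\le(s-1)/4$. For almost every $x\in\R^d$, the only minimum norm autoencoder of a training set containing $x$ is the identity.
\end{theorem}

See Supplementary Material~\ref{app:shallow} for the proof.

\section{Rank Minimization in Deep Convolutional Networks}
\label{sec:rank}

We now turn to large depth. Let $R_L(A)$ be the least cost of a network of depth $L$ and width $C$ that computes $A$, with $R_L(A)=\infty$ if there is none. We determine $R_L(A)$ by tracking how layers expand volumes.

\subsection{Preliminaries: The Volume Gain of a Layer}

For a matrix $M$ with singular values $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, let $\vol_k(M)=\sigma_1(M)\cdots\sigma_k(M)$. This is the operator norm of the $k$-th exterior power of $M$, so it is submultiplicative.

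\begin{definition}[Gain and price]
For $1\le k\le d$, the gain and the price of $k$ dimensions are
\[
g_k=\max_{\|W\|_F=1}\vol_k(T_W)^{1/k},\qquad r_k=g_k^{-2},
\]
where $W$ ranges over filter banks with at most $C$ input and output channels.
\end{definition}

Since the singular values are ordered, $g_1\ge\dots\ge g_d$. Submultiplicativity and the AM--GM inequality show that every network satisfies
\begin{equation}
\label{eq:volume}
\vol_k(A)\ \le\ \prod_{l=1}^L\big(g_k\|W_l\|_F\big)^k\ \le\ \Big(\frac{\cost(\W)}{r_kL}\Big)^{kL/2}\qquad(1\le k\le d).
\end{equation}

\begin{lemma}
\label{lem:bounds}
For all $s$, $C$ and $k$, we have $\exp\big((1-k/d)^2/80\big)\le g_k\le\min\{3,\sqrt{d/k}\}$. In particular, $r_d=1$ and $1/9\le r_k<1$ for $k<d$.
\end{lemma}

\begin{proof}
The upper bound follows from $\|T_W\|\le\sum_\delta\|W_\delta\|\le3\|W\|_F$ and $\|T_W\|_F^2\le d\|W\|_F^2$. For the lower bound, take one filter with weight $1$ at $0$ and weight $t\in[0,1/4]$ at $(\pm1,0)$. Its layer is symmetric with eigenvalues $1+2ty_j$, where $y_1\ge\dots\ge y_d$ lists the numbers $\cos(\pi i/(s+1))$, $1\le i\le s$, each $s$ times. The sum $y_1+\dots+y_k$ is concave in $k$, symmetric about $d/2$ and zero at $k=0$. Its maximum is $\frac12\sum|y_j|\ge\frac12\sum y_j^2=s(s-1)/4\ge d/8$. It is therefore at least $\min\{k,d-k\}/4\ge k(1-k/d)/4$. Using $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we get
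\[
\log g_k\ge\frac1k\sum_{j\le k}\log(1+2ty_j)-\frac12\log(1+2t^2)\ge\frac t2(1-k/d)-5t^2 .
\]
Take $t=(1-k/d)/20$.
\end{proof}

\subsection{The Cost per Layer Depends Only on Rank}

The following theorem shows that~\eqref{eq:volume} determines the cost of every matrix up to an additive constant.

\begin{theorem}
\label{thm:cost}
Let $s\ge2$, $C\ge1$, and let $A\in\R^{d\times d}$ have rank $k\ge1$. There are $K$ and $L_0$, depending on $s$, $C$ and $A$, such that for all $L\ge L_0$,
\[
r_kL\,\vol_k(A)^{2/(kL)}\ \le\ R_L(A)\ \le\ r_kL\,K^{2/L}.
\]
In particular, $R_L(A)=r_kL+O(1)$ as $L\to\infty$. If $C\ge kd$, one can take $L_0=8ks$ and $K=\|A\|(3d)^{8ks}$.
\end{theorem}

The construction is given in Supplementary Material~\ref{app:cost}. Alternating an optimal layer with its transpose expands $k$ orthogonal directions at rates $\sigma_1,\dots,\sigma_k$. This is the standard way of attaining the joint spectral radius of a family closed under transposition~\cite{Jungers}. These rates are in general unequal, so we let the $k$ signals take turns in the $k$ directions, after which all have grown at the rate $g_k$. Zero padding allows the signals to be exchanged using a number of layers that does not depend on $L$. In the same way, the entries of $A$ are written into the network only once, so storing them affects only the $O(1)$ term.

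\subsection{Every Additional Dimension Has a Price}

Theorem~\ref{thm:cost} yields rank minimization only if $r_n<r_{n+1}$. This is not a formal consequence of the definition: for $1\times1$ filters, all the gains would equal $1$. It is also delicate, because all $d$ prices lie in $[1/9,1]$. The next theorem is our main technical result. Put
\[
\tau_n=n/d\quad\text{if } n\le d/2,\qquad\qquad\tau_n=1/d\quad\text{if } n>d/2 .
\]

\begin{theorem}
\label{thm:gap}
There are absolute constants $s_0$ and $c>0$ such that for all $s\ge s_0$, $C\ge1$ and $1\le n<d$,
\[
\Big(\frac{g_{n+1}}{g_n}\Big)^{n+1}\le e^{-c\tau_n}.
\]
In particular, $r_1<r_2<\dots<r_d$. Moreover, as $k/d\to0$, uniformly in $C$,
\begin{equation}
\label{eq:weyl}
r_k=\frac19\Big(1+\Big(\frac{2\pi^2}{3}+o(1)\Big)\frac{\nu_k}{s^2}\Big),
\end{equation}
where $\nu_k$ is the mean of the $k$ smallest values of $p_1^2+p_2^2$ over pairs of positive integers, counted with multiplicity.
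\end{theorem}

The proof occupies Supplementary Material~\ref{app:box} and~\ref{app:gap}. It treats three regimes. When $n\ll d$, an optimal filter bank is close to a box filter, and we compare their spectra on the scale $n/d$. When $n$ is a fixed fraction of $d$, a vanishing gap would produce a singular value of the symbol that is larger than $1$ and independent of the frequency, which Parseval's identity forbids. When $n$ is close to $d$, we show that a filter bank that is optimal for $n+1$ dimensions can be improved by sacrificing one of them.

The number $\pi^2\nu_k$ is the mean of the first $k$ Dirichlet eigenvalues of the unit square. By~\eqref{eq:weyl}, additional filters do not lower the price to this order. This agrees with the observation in~\cite{RYBU} that the number of filters has little influence on memorization.

\section{Memorization in Deep Convolutional Autoencoders}
\label{sec:memorization}

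We can now answer the question of the introduction. No assumption is made on the training images other than that they do not span $\R^d$.

\begin{theorem}
\label{thm:memorization}
Let $s\ge s_0$, $C\ge1$ and $n<d$. There are $K\geq1$ and $L_0$, depending on $s$, $C$ and $\X$, such that every minimum norm autoencoder $A$ of depth $L\ge L_0$ satisfies
\[
\|A\|\le K^n\qquad\text{and}\qquad\mu(A)\le K^{n+1}e^{-c\tau_nL}.
\]
In particular, as $L\to\infty$ these matrices stay bounded, and all their limit points are projections onto $\X$. If $C\ge nd$, one can take $L_0=8ns$ and $K=(3d)^{8ns}$.
\end{theorem}

\begin{proof}
Take $K$ and $L_0$ from Theorem~\ref{thm:cost} applied to $P$. Since $P$ fixes the training images, every solution of~\eqref{eq:main} has cost at most $r_nLK^{2/L}$. By~\eqref{eq:volume} and Theorem~\ref{thm:gap},
\begin{equation}
\label{eq:twovolumes}
\vol_n(A)\le K^n,\qquad\vol_{n+1}(A)\le K^{n+1}(g_{n+1}/g_n)^{(n+1)L}\le K^{n+1}e^{-c\tau_nL}.
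\end{equation}
As $A$ is the identity on $\X$, we have $\sigma_n(A)\ge1$, and so $1\le\|A\|\le\vol_n(A)$. Let $e_1,\dots,e_n$ be an orthonormal basis of $\X$. For every unit vector $y$,
\begin{equation}
\label{eq:wedge}
\dist(Ay,\X)=\|e_1\wedge\dots\wedge e_n\wedge Ay\|=\|Ae_1\wedge\dots\wedge Ae_n\wedge Ay\|\le\vol_{n+1}(A).
\end{equation}
Together with~\eqref{eq:twovolumes}, this gives both bounds.
\end{proof}

\begin{corollary}[Polynomial depth suffices]
Let $s\ge s_0$, $n\le d/2$, $C\ge nd$ and $0<\epsilon<1$. For an absolute constant $c'$, the identity is not a minimum norm autoencoder if $L\ge c'ns\log s$, and every minimum norm autoencoder has $\mu(A)\le\epsilon$ if $L\ge c'\big(ns^3\log s+s^2\log(1/\epsilon)\big)$.
\end{corollary}

\begin{proof}
By~\eqref{eq:volume} with $k=d$, the identity costs at least $L$. By Lemma~\ref{lem:bounds}, $g_n\ge e^{1/320}$, so $r_nLK^{2/L}<L$ once $L>320\log K$. The second claim follows by inserting the values of $K$ and $\tau_n$ in Theorem~\ref{thm:memorization}.
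\end{proof}

For a fixed number of generic images, Theorem~\ref{thm:shallow} shows that the first of these bounds is sharp up to the logarithm. The next theorem solves one instance exactly. It shows that the exponent $L/s^2$ in Theorem~\ref{thm:memorization} has the right order for $n=1$, and that memorization can require order $s^2$ layers however many filters are used.

\begin{theorem}
\label{thm:sine}
Let $s\ge3$ be odd and $\kappa=\pi/(s+1)$. For every $C$, we have $g_1=1+2\cos^2\kappa$. For every $C$ and $L$, the single training image $x(p)=\sin(\kappa p_1)\sin(\kappa p_2)$ has a minimum norm autoencoder with
\[
\mu(A)\ge\Big(\frac{1+2\cos\kappa\cos2\kappa}{1+2\cos^2\kappa}\Big)^L=\exp\big(-(\pi^2+o(1))L/s^2\big)\qquad(s\to\infty).
\]
\end{theorem}

See Supplementary Material~\ref{app:sine} for the proof.

\section{Robustness to Inexact Minimization}
\label{sec:robust}

\textbf{Interpolants of small norm.} Memorization does not require the norm to be exactly minimal. The cost may exceed its minimum by an amount proportional to the depth, and the prices determine how much.

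\begin{corollary}[The memorization window]
Let $s\ge s_0$ and $n<d$, fix $b>0$, and consider the networks with $\cost(\W)\le bL$ that interpolate the training set.
\begin{enumerate}
\item[(a)] If $b<r_n$, there are none.
\item[(b)] If $r_n<b<r_{n+1}$, they exist for all large $L$, and each has $\mu(A)\le(b/r_{n+1})^{(n+1)L/2}$.
\item[(c)] If $b>r_{n+1}$, then for all large $L$ one of them has $\mu(A)=1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from~\eqref{eq:volume} and $\vol_n(A)\ge1$. Part (b) follows from Theorem~\ref{thm:cost}, \eqref{eq:volume} and~\eqref{eq:wedge}. For (c), apply Theorem~\ref{thm:cost} to the orthogonal projection onto an $(n+1)$-dimensional space containing $\X$.
\end{proof}

\textbf{Positive weight decay.} Exact interpolation is not needed either. Let $X$ be the matrix whose columns are the training images, and let $\varsigma$ be its smallest nonzero singular value.

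\begin{corollary}
In the setting of Theorem~\ref{thm:memorization}, let $\lambda>0$ and suppose that $\epsilon=\sqrt{\lambda L}/\varsigma\le1/2$. Then every global minimizer of $\|AX-X\|_F^2+\lambda\cost(\W)$ satisfies $\mu(A)\le(2K)^{n+1}(e^{-c\tau_nL}+\epsilon)$.
\end{corollary}

\begin{proof}
Comparison with a solution of~\eqref{eq:main} shows that the minimizer has no larger cost, so that~\eqref{eq:twovolumes} holds, and that $\|AX-X\|_F^2\le\lambda L$. Thus $\|Ax-x\|\le\epsilon\|x\|$ and $\|Ax\|\ge\|x\|/2$ on $\X$, whence $\|A\|\le2^{n-1}K^n$. For a unit vector $y$, write $Ay=Ax+z$ with $x\in\X$ and $z\perp A\X$. Then $\|x\|\le2\|A\|$, and $\|z\|\le2^n\vol_{n+1}(A)$ as in~\eqref{eq:wedge}. Finally, $\dist(Ay,\X)\le\epsilon\|x\|+\|z\|$.
\end{proof}

\section{Conclusions and Future Work}

We showed that in a deep linear convolutional network with zero padding, minimizing the weight norm amounts, to leading order, to minimizing the rank. The minimum norm principle behind memorization in a single fully connected layer therefore also produces memorization in deep convolutional autoencoders, although in shallow ones it selects the identity. Both depth and the image boundary are needed for this effect, while additional filters are not.

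Several questions remain open. Our proof of Theorem~\ref{thm:gap} uses compactness and gives no numerical value for $s_0$ or $c$. We expect the prices to be strictly increasing for all $s\ge2$; Lemma~\ref{lem:bounds} and Theorem~\ref{thm:cost} already show, for all $s\geq2$ and $n<d$, that the identity is not optimal at large depth. For one image and $C\geq d$, the worst case depth needed for memorization lies between $s^2$ and $s^3\log s$, and we do not know its exact order. Finally, it would be interesting to prove that gradient descent from a small initialization stops inside the window of Section~\ref{sec:robust}.

\appendix

\section{Proof for Shallow Autoencoders}
\label{app:shallow}

\begin{proof}[Proof of Theorem~\ref{thm:shallow}]
Call a pixel $p$ interior if $L+1\le p_1,p_2\le s-L$. We assume that $x$ has no zero pixel, and that the patches $(x(p+h))_{\|h\|_\infty\le L}$ at interior pixels span $\R^{(2L+1)^2}$. Since $s\ge4L+1$, the second condition holds for the indicator of the pixel $(2L+1,2L+1)$. Some maximal minor of the patch matrix is therefore a nonzero polynomial in $x$, and both conditions hold almost everywhere.

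The output at an interior pixel is not affected by padding. It is given by the scalar filter with symbol $\widehat W_L\cdots\widehat W_1$, which is supported on $\|h\|_\infty\le L$. Since the patches span, $Ax=x$ forces this symbol to equal $1$. Hence $\prod_l\|\widehat W_l(\xi)\|_F\ge1$, and by the AM--GM inequality $\sum_l\|\widehat W_l(\xi)\|_F^2\ge L$ for all $\xi$. By Parseval's identity the mean of this sum is $\cost(\W)$, which is at most $L$ for a solution of~\eqref{eq:main}. So equality holds throughout, and $\|\widehat W_l(\xi)\|_F=1$ for all $l$ and $\xi$.

Each layer is therefore a contraction on $\ell^2(\Z^2)$ followed by restriction to $\Omega$. As $\|Ax\|=\|x\|$, no restriction removes anything on the input $x$. Thus for each $l$, the filter with symbol $\widehat W_l\cdots\widehat W_1$, applied on $\Z^2$, maps $x$ to an image supported in $\Omega$. When nonzero Laurent polynomials are multiplied, the largest exponents of each variable add, and so do the smallest. Since the support of $x$ is all of $\Omega$, every entry of $\widehat W_l\cdots\widehat W_1$ must be constant. By induction on $l$, the restrictions then remove nothing on any input. So $A$ is the filter with symbol $1$.
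\end{proof}

\section{Construction of Networks with Optimal Cost per Layer}
\label{app:cost}

The transpose of $T_W$ is the layer with filter bank $(W_{-\delta}^T)_\delta$, which has the same norm as $W$. We first show how to move signals between arbitrary subspaces. The use of the boundary to isolate a pixel is as in~\cite{HwangKang,Flows}, and Lie brackets are used for a related purpose in~\cite{Flows}.

\begin{lemma}
\label{lem:routing}
Let $\Phi$ be a linear map from images with $a$ channels to images with $a'$ channels, where $a,a'\le C$.
\begin{enumerate}
\item[(a)] If $\Phi$ has rank at most $k\le d$, $\|\Phi\|\le1$ and $C\ge kd$, then $\Phi$ is computed by a network of width $C$ with $4s-2$ layers, each of norm at most $d$.
\item[(b)] In all cases, $\Phi$ is computed by some network of width $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Shifting an image diagonally $s-1$ times moves the pixel $(1,1)$ to $(s,s)$ and erases all others. A further $s-1$ shifts, some possibly trivial, move it to any pixel $p$. So the matrix unit $e_pe_{(1,1)}^T$ is a product of $2s-2$ layers with one unit weight each.

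(a) Write $\Phi=\sum_{j\le k}v_ju_j^T$ with $\|u_j\|,\|v_j\|\le1$. Consider the map $\Psi_v(y)=\sum_jy_j(1,1)\,v_j$ on images $y$ with $k$ channels. We compute it with $kd$ channels indexed by the pairs $(j,p)$. In $2s-2$ layers of norm $\sqrt{kd}\le d$, channel $(j,p)$ applies $e_pe_{(1,1)}^T$ to $y_j$. A final layer, supported at $\delta=0$ and of norm at most $\sqrt k$, multiplies channel $(j,p)$ by $v_j(p)\in\R^{a'}$ and sums. Now $\Phi=\Psi_v\Psi_u^T$.

(b) By adding and deleting zero channels, we may assume $a=a'=C$. Let $N=Cd$, and let $\mathcal S$ be the set of finite products of layers with $C$ input and output channels. Call such a layer regular if it has $N$ distinct real eigenvalues. There is a symmetric regular layer $T_0$: add generic multiples of the horizontal and vertical adjacency matrices of $\Omega$ to a diagonal matrix with distinct entries acting on the channels. All layers near $T_0$ are regular, so the regular layers span the space of layers.

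Every real polynomial $f(T)$ in a regular layer $T$ lies in $\mathcal S$. Indeed, let $\chi$ be the characteristic polynomial of $T$ and reduce $f$ modulo $\chi$. For large $M$, the polynomial $\chi+f/M$ has $N$ real roots $\lambda_i$. Hence $f(T)=M\prod_i(T-\lambda_iI)$, and each factor is a layer. Let $\mathcal Y$ be the set of all these matrices $f(T)$. If $Y\in\mathcal Y$, then $e^{tY}\in\mathcal Y$ for all real $t$.

We work in an orthonormal eigenbasis of $T_0$, so that $\mathcal Y$ contains all diagonal matrices. The Lie algebra $\mathfrak g$ generated by $\mathcal Y$ contains these and all layers. Taking brackets with diagonal matrices shows that $\mathfrak g$ is spanned by the matrix units $E_{ij}$ that it contains. The relation $E_{ij}\in\mathfrak g$ is reflexive and transitive. So for each $j$, the basis vectors with indices $\{i:E_{ij}\in\mathfrak g\}$ span a nonzero subspace that is invariant under all layers. By the first paragraph, transposition and mixing of channels, the products of layers span all $N\times N$ matrices. This subspace is therefore $\R^N$, and $\mathfrak g=\mathfrak{gl}_N(\R)$.

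If a set $\mathcal Y$ generates the Lie algebra of a connected Lie group, then every element of the group is a finite product of exponentials $e^{tY}$ with $t\in\R$ and $Y\in\mathcal Y$~\cite{JS}. So $\mathcal S$ contains all matrices of positive determinant. It also contains all diagonal matrices, and hence all matrices, by the singular value decomposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
The lower bound is~\eqref{eq:volume}. Layers can be rescaled to have equal norms without changing their product. For the upper bound, it therefore suffices to compute $A$ by a network with $\prod_l\|W_l\|_F\le Kg_k^{-L}$.

Let $W$ attain $g_k$ and put $T=T_W$. Let $u_1,\dots,u_k$ be orthonormal right singular vectors for the $k$ largest singular values of $T$, and let $\mathcal U$ be their span. Let $\Phi_0$ map $(\ker A)^\perp$ isometrically onto $\mathcal U$ and vanish on $\ker A$. Let $\Phi_1=\dots=\Phi_{k-1}$ permute $u_1,\dots,u_k$ cyclically and vanish on $\mathcal U^\perp$. Let $\Phi_k$ vanish on $\mathcal U^\perp$ and satisfy $\Phi_k\cdots\Phi_0=A/\|A\|$. All these maps have rank $k$ and norm $1$. For every integer $t\ge0$,
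\[
\Phi_k(T^TT)^t\,\Phi_{k-1}(T^TT)^t\cdots\Phi_1(T^TT)^t\,\Phi_0=g_k^{2kt}\,A/\|A\|,
\]
because each $u_j$ visits each of the $k$ directions once, and so is multiplied by $\vol_k(T)^{2t}=g_k^{2kt}$.

By Lemma~\ref{lem:routing}(b), the maps $\Phi_0,\dots,\Phi_k$ are computed by networks with a total of $\ell$ layers, whose norms have product $K_0$. Neither number depends on $t$. Given $L\ge\ell$, take $t=\lfloor(L-\ell)/2k\rfloor$ and append fewer than $2k$ single channel identity layers to reach depth $L$. After rescaling one layer, we obtain a network that computes $A$ and satisfies
\[
\prod\nolimits_l\|W_l\|_F=\|A\|K_0\,g_k^{-2kt}\le\|A\|K_0\,3^{\ell+2k}g_k^{-L}.
\]
If $C\ge kd$, Lemma~\ref{lem:routing}(a) gives $\ell=(k+1)(4s-2)$ and $K_0\le d^\ell$. Since then $\ell+2k\le8ks$, the stated constants follow.
\end{proof}

\section{Filter Banks with Nearly Maximal Gain}
\label{app:box}

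In this section and the next, all implied constants are absolute. In particular, they do not depend on the number of channels. Let
\[
D(\xi)=(1+2\cos\xi_1)(1+2\cos\xi_2)\in[-3,9],\qquad q(\xi)=3-D(\xi)/3 .
\]
On $[-\pi,\pi]^2$ we have $q(\xi)\asymp|\xi|^2$ and $q(\xi)=|\xi|^2+O(|\xi|^4)$. The box filter $B$ has one channel and all nine weights equal to $1/3$, so it has norm $1$ and symbol $3-q$. Its layer is a tensor product of symmetric tridiagonal Toeplitz matrices, and is diagonal in the sine basis. Its eigenvalues are $3-\gamma_j$, where $\gamma_1\le\dots\le\gamma_d$ are the numbers $q(\pi p/(s+1))$, $p\in\Omega$.

Counting lattice points gives $\gamma_j\asymp j/d$, and we have $\gamma_2-\gamma_1\sim3\pi^2/d$ as $s\to\infty$. It follows that for some $c_1>0$, all large $s$ and all $n<d$,
\begin{equation}
\label{eq:spread}
\gamma_{n+1}-\bar\gamma_n\ge c_1n/d,\qquad\text{where }\ \bar\gamma_n=\frac1n\sum_{j\le n}\gamma_j .
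\end{equation}
Indeed, if $n$ exceeds a suitable constant, then a fixed fraction of the indices $j\le n$ have $\gamma_j\le\gamma_{n+1}/2$. For the remaining $n$, the left side is at least $(\gamma_2-\gamma_1)/n$.

The next lemma says that a filter bank with nearly maximal gain is hardly better than the box filter. The point is that the error is relative to $\gamma_j$, which may be as small as $1/d$.

\begin{lemma}
\label{lem:box}
For every $\epsilon\in(0,1)$ there is $\epsilon'>0$, independent of $s$ and of the numbers of channels, such that $\|W\|_F=1$ and $\|T_W\|\ge3-\epsilon'$ imply
\[
\sigma_j(T_W)\le\max\{3-(1-\epsilon)\gamma_j,\ 2\}\qquad(1\le j\le d).
\]
\end{lemma}

\begin{proof}
Since $T_W$ is a compression of the convolution on $\Z^2$, some $\xi_0$ has $\|\widehat W(\xi_0)\|\ge3-\epsilon'$. For a real scalar filter $w$, the Cauchy--Schwarz inequality gives
\[
|\widehat w(\xi)|^2=\max_\varphi\Big(\sum_\delta w_\delta\cos(\delta\cdot\xi+\varphi)\Big)^2\le\frac{9+|D(2\xi)|}{2}\,\|w\|_F^2 .
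\]
Summing over the entries of $W$ yields $|D(2\xi_0)|\ge9-12\epsilon'$. So $\xi_0$ is within $O(\sqrt{\epsilon'})$ of a point $\xi_*\in\pi\Z^2$. Multiplying each $W_\delta$ by the sign $e^{i\delta\cdot\xi_*}$ translates the symbol by $\xi_*$ and multiplies $T_W$ on both sides by diagonal sign matrices. We may thus assume $\xi_*=0$. The symbol has Lipschitz constant $O(1)$, so $\|\widehat W(0)\|=3\beta$ with $1-O(\sqrt{\epsilon'})\le\beta\le1$.

Let $e$ and $f$ be top right and left unit singular vectors of the real matrix $\widehat W(0)$, and write $W_\delta=\frac\beta3fe^T+E_\delta$. Then
\[
\eta:=\|E\|_F=\sqrt{1-\beta^2},\qquad\widehat E(0)e=0,\qquad f^T\widehat E(0)=0,
\]
and $\eta\to0$ as $\epsilon'\to0$. For a matrix $M$, let $\mathcal H(M)=\left(\begin{smallmatrix}0&M\\M^*&0\end{smallmatrix}\right)$. With $h_\pm=(f,\pm e)/\sqrt2$ and $G(\xi)=\mathcal H(\widehat E(\xi))$, we have
\[
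\mathcal H(\widehat W(\xi))=\frac{\beta D(\xi)}3\,(h_+h_+^T-h_-h_-^T)+G(\xi).
\]
Here $\|G(\xi)\|\le3\eta$. Since $G(0)h_+=0$, we also have $\|G(\xi)h_+\|=O(\eta|\xi|)$ and
\[
h_+^TG(\xi)h_+=\sum\nolimits_\delta(f^TE_\delta e)\big(\cos(\delta\cdot\xi)-1\big)=O(\eta|\xi|^2).
\]
Let $z=z_0h_++z'$ be a complex vector with $z'\perp h_+$, and let $\xi\in[-\pi,\pi]^2$. Using $-D/3\le1$ and $2|\xi||z_0|\|z'\|\le|\xi|^2|z_0|^2+\|z'\|^2$, we obtain
\begin{align*}
z^*\mathcal H(\widehat W(\xi))z&\le\big(3-\beta q(\xi)+O(\eta|\xi|^2)\big)|z_0|^2+(1+O(\eta))\|z'\|^2\\
&\le\big(3-(1-\epsilon)q(\xi)\big)|z_0|^2+2\|z'\|^2
\end{align*}
if $\epsilon'$ is small enough. Apply this to the Fourier transform of an image supported in $\Omega$ and integrate over $\xi$. With respect to the splitting of the channels into $\R h_+$ and $h_+^\perp$, this gives
\[
\mathcal H(T_W)\ \preceq\ \big(3I-(1-\epsilon)(3I-T_B)\big)\oplus2I .
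\]
For $j\le d$, the $j$-th largest eigenvalue of $\mathcal H(T_W)$ is $\sigma_j(T_W)$. The min--max principle completes the proof.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:weyl}]
Let $k/d\to0$, so that $\bar\gamma_k\asymp\gamma_k\to0$. The box filter gives
\begin{equation}
\label{eq:boxlower}
g_k\ge\prod\nolimits_{j\le k}(3-\gamma_j)^{1/k}=3-\bar\gamma_k-O(\gamma_k^2).
\end{equation}
A maximizer $W$ therefore has $\|T_W\|\ge g_k\to3$. By Lemma~\ref{lem:box} and the AM--GM inequality, $g_k\le3-(1-o(1))\bar\gamma_k$. The expansion of $q$ gives $\bar\gamma_k=(1+o(1))\pi^2\nu_k/s^2$, and~\eqref{eq:weyl} follows from $r_k=g_k^{-2}$.
\end{proof}

\section{Strict Monotonicity of the Price}
\label{app:gap}

We now prove the first assertion of Theorem~\ref{thm:gap}. Write $m=n+1$ and $\Gamma=m\log(g_n/g_m)\ge0$. If the assertion is false, there is a sequence of triples $(s,C,n)$ with $s\to\infty$ and $\Gamma/\tau_n\to0$. Passing to a subsequence, we may assume $n/d\to\alpha\in[0,1]$. All limits below are taken along this sequence.

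Let $W$ attain $g_m$, and put $T=T_W$ and $\sigma_j=\sigma_j(T)$. Since $g_m^m=\sigma_1\cdots\sigma_m\le g_n^n\sigma_m$,
\begin{equation}
\label{eq:drop}
\Gamma\ \ge\ \log\frac{g_n}{\sigma_m}\ \ge\ \log\frac{g_m}{\sigma_m}\ =\ \frac1m\sum_{j\le m}\log\frac{\sigma_j}{\sigma_m}.
\end{equation}
For a filter bank $E$, let $T_E^\circ$ be its layer with circular padding, and put $T^\circ=T_W^\circ$. Each $E_\delta$ wraps around the boundary at no more than $2s$ pixels, so for $s\ge3$,
\begin{equation}
\label{eq:circ}
\|T_E-T_E^\circ\|_F^2\le2s\|E\|_F^2,\qquad\|T_E^\circ\|_F^2=d\|E\|_F^2,\qquad\|T_E^\circ\|\le3\|E\|_F .
\end{equation}
We derive a contradiction for each value of $\alpha$.

\subsection{Few Dimensions: $\alpha=0$}

By~\eqref{eq:boxlower}, $\|T\|\ge g_m\to3$, so Lemma~\ref{lem:box} gives $\sigma_m\le3-(1-o(1))\gamma_m$. Combining this with~\eqref{eq:boxlower} for $k=n$ and with~\eqref{eq:spread}, we get
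\[
g_n-\sigma_m\ge\gamma_m-\bar\gamma_n-o(\gamma_m)\ge(c_1-o(1))\,n/d .
\]
By~\eqref{eq:drop}, $\Gamma\ge(g_n-\sigma_m)/3$. This contradicts $\Gamma=o(n/d)$.

\subsection{A Fixed Fraction of the Dimensions: $0<\alpha<1$}

This case adapts the analyticity argument for flat bands of periodic operators (see~\cite{Kuchment}), in a form that is uniform in the number of channels. By Lemma~\ref{lem:bounds}, we may assume $g_m\to g\in(1,3]$. Since $\Gamma\to0$, \eqref{eq:drop} shows that $\sigma_m\to g$ and that $\log(\sigma_j/\sigma_m)\le2\Gamma$ for $m/2\le j\le m$. So at least $m/2$ singular values of $T$ are within $o(1)$ of $g$.

Mirsky's inequality~\cite{Mirsky} states that $\sum_j(\sigma_j(M)-\sigma_j(M'))^2\le\|M-M'\|_F^2$. By~\eqref{eq:circ}, it follows that $|\sigma_j(T^\circ)-\sigma_j|\le s^{-1/4}$ for all but $2s^{3/2}=o(d)$ indices. So eventually at least $m/3$ singular values of $T^\circ$ are within $o(1)$ of $g$. The singular values of $T^\circ$ are those of the matrices $\widehat W(\xi)$, as $\xi$ runs over the $d$ points of the grid $(2\pi/s)\Z^2$ in the torus $\R^2/2\pi\Z^2$. As $\|\widehat W(\xi)\|_F^2\le9$, each of these matrices has at most nine singular values larger than $1$. Hence at $m/27$ or more grid points, which we call good, $\widehat W(\xi)$ has a singular value within $o(1)$ of $g$.

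Consider the entire functions
\[
F_s(\xi)=\det\big(I-g^{-2}\,\widehat W(-\xi)^T\widehat W(\xi)\big),\qquad\xi\in\mathbb C^2 .
\]
The modulus of $\det(I-M)$ is at most the exponential of the nuclear norm of $M$. Therefore
\[
|F_s(\xi)|\le\exp\big(\|\widehat W(-\xi)\|_F\|\widehat W(\xi)\|_F\big)\le\exp\big(9e^{2|\operatorname{Im}\xi_1|+2|\operatorname{Im}\xi_2|}\big).
\]
By Montel's theorem, a subsequence converges locally uniformly to an entire function $F$. For real $\xi$,
\begin{equation}
\label{eq:product}
F_s(\xi)=\prod\nolimits_j\big(1-g^{-2}\sigma_j(\widehat W(\xi))^2\big).
\end{equation}
At a good point one factor is $o(1)$, and the product of the others has modulus at most $e^9$. So for each $\epsilon>0$, the closed subset $\{|F|\le\epsilon\}$ of the torus eventually contains all good points. The uniform measures on the grids converge weakly to the uniform measure on the torus, so this set has measure at least $\alpha/27$. Letting $\epsilon\to0$ shows that $F$ vanishes on a set of positive measure. Being analytic, it vanishes on the whole torus.

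On the other hand, $\|\widehat W(\xi)\|_F^2$ has mean $1$, so it is at most $1$ at some real point $\xi_s$. There~\eqref{eq:product} gives $F_s(\xi_s)\ge1-g^{-2}>0$. This contradicts the uniform convergence of $F_s$ to $0$ on the torus.

\subsection{Almost All Dimensions: $\alpha=1$}

Now $\Gamma=o(1/d)$, and $g_m\to1$ by Lemma~\ref{lem:bounds}. By~\eqref{eq:drop}, $\sigma_m=g_m-o(1/d)$. By~\eqref{eq:drop} and Markov's inequality, there is a set $J\subset\{1,\dots,m\}$ with
\begin{equation}
\label{eq:flat}
|J|=(1-o(1))d,\qquad\max_{j\in J}|\sigma_j-g_m|=o(1/d).
\end{equation}
Let the columns of $U$ and $V$ be the first $m$ right and left singular vectors of $T$, and let $\Sigma=V^TTU=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$. Let $Q$ be the orthogonal projection onto the span of the columns of $U$ indexed by $J$. Below, $E$ is any filter bank of the same shape as $W$ with $\|E\|_F=1$ and $\langle E,W\rangle=0$, and all estimates are uniform in $E$.

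\textbf{Step 1: No perturbation separates the singular values in $J$.} Let $M=V^TT_EU$, so that $\|M\|\le3$. The matrix $\Sigma+tM$ is a compression of $T_{W+tE}$, and hence
\begin{equation}
\label{eq:perturb}
\vol_k(\Sigma+tM)\le g_k^k(1+t^2)^{k/2}\qquad(k=n,m).
\end{equation}
For $k=m$ equality holds at $t=0$, and differentiating there gives $\tr(\Sigma^{-1}M)=0$. Eventually $\|\Sigma^{-1}M\|\le6$, so
\[
\log\det(\Sigma+tM)=m\log g_m+O(dt^2)\qquad(|t|\le1/12).
\]
Let $y\in\R^m$ be a unit vector supported on $J$, and put $\omega=y^TMy$. By~\eqref{eq:flat},
\[
\sigma_m(\Sigma+tM)\le\|(\Sigma+tM)y\|=g_m+t\omega+O(t^2)+o(1/d).
\]
Since $\vol_n(\Sigma+tM)=\det(\Sigma+tM)/\sigma_m(\Sigma+tM)$, inequality~\eqref{eq:perturb} with $k=n$ yields
\[
\Gamma\ge n\log(g_n/g_m)\ge-t\omega/g_m-O(dt^2)-o(1/d).
\]
Taking $t=\pm\epsilon/d$ for fixed $\epsilon>0$ gives $|\omega|\le O(\epsilon)+o(1)$. So $\omega\to0$, uniformly in $y$. Now $\langle TUy,T_EUy\rangle=y^T\Sigma My=g_m\omega+o(1)$. We conclude that the symmetric part of $QT^TT_EQ$ has operator norm $o(1)$. Its rank is at most $d$.

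\textbf{Step 2: A condition on the weights.} Write $X\approx Y$ if $\|X-Y\|_F=o(\sqrt d)$. This relation is preserved under multiplication by matrices of bounded operator norm. Since $\|T\|_F^2\le d$, \eqref{eq:flat} implies that the squares of all singular values of $T$ with index outside $J$ sum to $o(d)$. Together with~\eqref{eq:circ}, this gives
\[
TQ\approx T\approx T^\circ,\qquad Q\approx T^TT\approx(T^\circ)^TT^\circ .
\]
Fix $h\in\{-2,\dots,2\}^2$, and let $Z$ be the sum of the cyclic shifts by $h$ and by $-h$, acting on each input channel. Then $Z$ is symmetric, $\|Z\|\le2$, and $Z$ commutes with $(T^\circ)^TT^\circ$. So $QZ\approx ZQ$, and therefore $QZQT^T\approx ZQT^T\approx Z(T^\circ)^T$. By Step 1, \eqref{eq:circ} and the Cauchy--Schwarz inequality,
\[
o(d)=\tr(QT^TT_EQZ)=\tr(T_E\,QZQT^T)=\tr\big(T_E^\circ Z(T^\circ)^T\big)+o(d).
\]
For $s\ge5$ the last trace equals $d\langle E,W^h\rangle$, where $W^h_\delta=W_{\delta+h}+W_{\delta-h}$ for $\delta\in\Delta$, and weights with index outside $\Delta$ are zero. As $E$ is an arbitrary unit vector orthogonal to $W$, we obtain
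\[
\|W^h-\langle W^h,W\rangle W\|_F\to0 .
\]
The left side is a continuous function of the $9\times9$ Gram matrix $(\langle W_\delta,W_{\delta'}\rangle)$, which has trace $1$. Passing to a limit of these Gram matrices, we find vectors $w_\delta\in\R^9$, not all zero and vanishing for $\delta\notin\Delta$, and numbers $\lambda_h$, such that
\begin{equation}
\label{eq:common}
w_{\delta+h}+w_{\delta-h}=\lambda_hw_\delta\qquad\text{for all }\delta\in\Delta,\ h\in\{-2,\dots,2\}^2 .
\end{equation}

\textbf{Step 3: The condition has no solution.} Suppose that $w_\zeta\ne0$ for a corner $\zeta\in\{\pm1\}^2$, and take $h=2\zeta$ in~\eqref{eq:common}. At $\delta=-\zeta$ we get $w_\zeta=\lambda_hw_{-\zeta}$, so $\lambda_h\ne0$. At $\delta\ne\pm\zeta$ the left side vanishes, so $w_\delta=0$. Then~\eqref{eq:common} with $h=(1,0)$ and $\delta=(0,\zeta_2)$ gives $w_\zeta=0$, a contradiction. So $w$ vanishes at the corners. For any $\delta'\in\Delta$ other than $(1,1)$, equation~\eqref{eq:common} with $\delta=(1,1)$ and $h=(1,1)-\delta'$ now gives $w_{\delta'}=\lambda_hw_{(1,1)}=0$. Thus all the $w_\delta$ vanish. This contradiction completes the proof of Theorem~\ref{thm:gap}. \qed

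\section{An Exactly Solvable Training Image}
\label{app:sine}

\begin{proof}[Proof of Theorem~\ref{thm:sine}]
Put $\rho=\cos\kappa$. Let $S$ be the zero padded shift on $\R^s$, and let $b_0,b_+,b_-\ge0$. The matrix $M=b_+S+b_-S^T$ exchanges the even and the odd coordinates. There are $(s-1)/2$ even coordinates, and none of them is an endpoint. For $z$ supported on them,
\[
\|Mz\|^2=(b_+^2+b_-^2)\|z\|^2+2b_+b_-\sum\nolimits_jz_{2j}z_{2j+2}\le\big(b_+^2+b_-^2+2b_+b_-\cos2\kappa\big)\|z\|^2 ,
\]
since the path on $(s-1)/2$ vertices has largest eigenvalue $2\cos2\kappa$. As $\cos2\kappa\ge0$, the right side is at most $2\rho^2(b_+^2+b_-^2)\|z\|^2$. The other block of $M$ is the transpose of this one with $b_+$ and $b_-$ exchanged, so it satisfies the same bound. By the triangle and Cauchy--Schwarz inequalities,
\[
\|b_0I+b_+S+b_-S^T\|\le\sqrt{1+2\rho^2}\,\big(b_0^2+b_+^2+b_-^2\big)^{1/2}.
\]
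The norm of a block matrix is at most the norm of the matrix formed by the norms of its blocks. So the same inequality holds for matrix coefficients, with their operator norms on the right. Applying it once in each direction of the image gives $\|T_W\|\le(1+2\rho^2)\|W\|_F$ for every filter bank.

The single filter $w=(\rho,1,\rho)\otimes(\rho,1,\rho)/(1+2\rho^2)^2$ has norm $1/(1+2\rho^2)$. Its layer has the orthogonal eigenvectors $\sin(j\kappa p_1)\sin(j'\kappa p_2)$, $1\le j,j'\le s$, with eigenvalues
\[
\frac{(1+2\rho\cos j\kappa)(1+2\rho\cos j'\kappa)}{(1+2\rho^2)^2}.
\]
In particular $T_wx=x$, so $g_1=1+2\rho^2$. The network with $w$ in every layer fixes $x$ and has cost $r_1L$, which is minimal by~\eqref{eq:volume}. The eigenvector with $(j,j')=(1,2)$ is orthogonal to $x$ and gives the stated bound on $\mu(A)$. Its eigenvalue is $1-\kappa^2+O(\kappa^4)$.
\end{proof}

\end{document}
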